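# On the Minimum Achievable Average Age of Information over All Single-Server Disciplines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimum achievable average Age of Information (AoI) of a single-source single-server system whose service times are i.i.d. with an arbitrary distribution and are unknown until completion. Acknowledgments are instantaneous and switching is free. Existing optimality results for general service times assume that a preempted update is discarded. We allow every causal discipline, including buffering, preempt-resume and processor sharing. We prove that the infimum of the average AoI is nevertheless approached by bufferless policies whose preemption threshold depends only on the current AoI, and that it is the value of a linear program over functions of one variable. For service times with finite second moment, we give an explicit necessary and sufficient condition for preemptions to be beneficial. The reduction to bufferless policies fails for other metrics. For suitable three-point distributions, resuming old updates lowers the AoI violation probability by an arbitrarily large factor. For every $p>2$, there is a three-point distribution for which it strictly lowers the $p$th moment of AoI.

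## I. Introduction

Age of Information (AoI) is the time since the newest update held by a monitor was generated [1]. Much of its theory concerns a source that sends updates through a server with random service times. When the source can generate updates at will and service cannot be interrupted, the minimum average AoI is known [2], [3].

Champati, Avula, Oechtering and Gross [4] asked for more: the smallest AoI that *any* single-source single-server queue can achieve with a given service-time distribution. They treated the average peak AoI, showed that a fixed preemption threshold is optimal for it, and left open the average AoI and other functions of AoI. Work on these metrics [5]–[8] has led to optimality equations for a server that holds one update at a time and discards it upon preemption.

Those results do not settle the question, because a queue can do more than discard. It can suspend an update and return to it, or share its capacity among several updates. The usual reason for ignoring these options is that a fresh update is better than a stored one. This is true if the stored update has received no service. A partially served update, however, may be much closer to completion than a fresh one. Moreover, the best preemption threshold changes with the AoI, so an update that was not worth finishing earlier might be worth finishing later. We therefore ask: *what is the minimum achievable average AoI when all service disciplines are allowed?*

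We answer this question for i.i.d. service times that are unknown until completion, with instantaneous acknowledgments and no switching costs.

- For every service-time distribution, no causal discipline has a smaller average AoI than the infimum over bufferless policies with AoI-dependent thresholds. This infimum is the value of a linear program (Theorems 1 and 2). The bound extends to parallel servers with the same total speed (Corollary 1).
- For service times with finite second moment, an explicit inequality decides whether any discipline improves on the non-preemptive optimum of [2], [3] (Theorem 3).
- The reduction to bufferless policies is false for the AoI violation probability, where the loss over all distributions is unbounded (Theorem 4). It is also false for every moment of order $p>2$ (Theorem 5).

The last item shows that no sample-path dominance argument can prove the first. Our proof has two steps. We first show that inserting the service of one fresh update into an arbitrary schedule of older updates cannot lower the expected relative cost. We then delete the updates of a general policy one at a time, freshest first.

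Section II gives the model and Section III the auxiliary results. Section IV characterizes the minimum average AoI. Sections V and VI study when preemption and resumption are beneficial. Section VII discusses related work and Section VIII concludes. Longer proofs are in the Appendix.

## II. System Model and Problem Statement

Update $n\ge1$ is generated at time $S_n$, where $0\le S_1\le S_2\le\cdots$, and finitely many updates are generated in any bounded interval. It requires $X_n$ units of service. The $X_n$ are i.i.d. copies of $X\in(0,\infty]$, with distribution function $F$ and $\bar F=1-F$. We assume only that $F(x)>0$ for some finite $x$. Let $x_{\min}$ be the infimum of the support, and put
$$m(\theta)=\mathbb E[X\wedge\theta]=\int_0^\theta \bar F(y)\,dy,\qquad \ell(\theta)=\frac{m(\theta)}{F(\theta)}.$$

Let $\sigma_n(t)$ be the service given to update $n$ by time $t$. It is nondecreasing and vanishes for $t\le S_n$. The server has unit speed:
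$$\sum_n\big(\sigma_n(t')-\sigma_n(t)\big)\le t'-t\qquad(t\le t').$$
Update $n$ is delivered at $D_n=\inf\{t:\sigma_n(t)=X_n\}$, which may be infinite. With $S_0=D_0=0$, the AoI is
$$\Delta(t)=t-\max\{S_n:D_n\le t\}.$$

A *causal policy* selects, at time zero and at every delivery, a *plan* of generation times and service allocations to be followed until the next delivery. The plan is a measurable function of the observed history and of a random element $\xi$ independent of $(X_n)$. It is specified for all histories, including those of probability zero. Thus $X_n$ affects the system only through the delivery of update $n$.

Since $\xi$ may contain an exogenous arrival process, this class covers queues with any such arrivals, any buffer size and any dropping rule, under FCFS, LCFS, preempt-resume or processor sharing. We use two subclasses.

- *Non-resuming policy:* each update receives all of its service in one time interval, at full speed. The policies of [2]–[8] are of this kind.
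- *Age-threshold policy:* the server makes attempts back to back. An *attempt with threshold $\theta$* generates an update, serves it for $X\wedge\theta$ time units, and discards it if $X>\theta$. The threshold is a function of the AoI at the start of the attempt and takes finitely many values in $(0,\infty)$.

The average AoI of a policy $\pi$ and the minimum achievable average AoI are
$$\bar\Delta(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt,\qquad \Delta^*=\inf_{\pi\text{ causal}}\bar\Delta(\pi).$$
We do not claim that the infimum is attained.

## III. Threshold Policies and Auxiliary Results

Let $\lambda\ge0$, and let $h:[0,\infty)\to\mathbb R$ be concave, nondecreasing and Lipschitz. Derivatives of such functions are right derivatives. Put
$$G(y)=\frac{y^2}{2}-\lambda y,\qquad W=h+G.$$
An attempt with threshold $\theta$ that starts at AoI $a$ lasts $Z=X\wedge\theta$ and ends at AoI $Z+a\mathbf 1\{X>\theta\}$. The integral of $\Delta-\lambda$ over the attempt is $aZ+G(Z)$. We define its *slack* by
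$$K(a,\theta)=\mathbb E\big[aZ+G(Z)+h(Z+a\mathbf 1\{X>\theta\})\big]-h(a).\tag{1}$$
Likewise, waiting from AoI $a$ to AoI $a'$ has slack $W(a')-W(a)$.

**Definition 1.** A pair $(\lambda,h)$ as above is a *subsolution* if $K(a,\theta)\ge0$ for all $a\ge0$ and $\theta\in(0,\infty)$.

For a subsolution,
$$W\text{ is nondecreasing}.\tag{2}$$
Indeed, $K(a,\theta)\ge0$ and the monotonicity of $h$ give $W(a)\le\mathbb E[W(a+Z)]$. For small $\theta$ this rules out $W'(a)<0$.

We also use an elementary fact, obtained by multiplying by $e^{T/L}$ and integrating. If $A$ is absolutely continuous, $A(0)=0$, $L>0$ and $C\ge 0$, then
$$A(T)+LA'(T)\ge\lambda T-C\ \text{ a.e.}\quad\Longrightarrow\quad A(T)\ge\lambda(T-L)-C.\tag{3}$$

**Lemma 1.** Let $\pi$ consist of consecutive steps, each an attempt or a wait. Suppose that the thresholds take finitely many values, that waits are bounded and never consecutive, and that $\mathbb E[X^2]<\infty$ if the threshold $\infty$ is used. Fix any pair $(\lambda,h)$ as above.

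(a) If all slacks are nonpositive, then $\bar\Delta(\pi)\le\lambda$. The inequality is strict if the expected total slack up to time $T$ is at most $-\varepsilon T$ for some $\varepsilon>0$ and all large $T$.

(b) If the thresholds are finite and all steps begun after some fixed time have nonnegative slack, then $\bar\Delta(\pi)\ge\lambda$.

*Proof.* Let $T'$ be the end of the last step begun before $T$. The number of such steps has mean $O(T)$, and each starts at an AoI of at most $T$. Optional stopping gives
$$\mathbb E\int_0^{T'}(\Delta-\lambda)\,dt+\mathbb E[h(\Delta(T'))]-h(0)=\mathbb E[\text{total slack of these steps}].$$
The squared step lengths have expected sum $O(T)$, so $\mathbb E[T']=T+O(\sqrt T)$. This proves (a).

In (b), $T'-T$ is bounded and $\Delta\le\Delta(T)+T'-T$ on $[T,T']$. Hence $A(T)=\mathbb E\int_0^T\Delta\,dt$ satisfies the hypothesis of (3) for some $L$ and $C$. ∎

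Fix a rational $\theta_0$ with $F(\theta_0)>0$. Let $\Theta_1\subset\Theta_2\subset\cdots$ be finite sets that contain $\theta_0$ and whose union is the set of positive rationals.

**Lemma 2.** There are pairs $(\lambda_k,h_k)$, with $(\lambda_k)$ bounded, that solve
$$\min_{\theta\in\Theta_k}K(a,\theta)=0\qquad\text{for all }a\ge0,\tag{4}$$
and age-threshold policies $\pi_k$ with $\bar\Delta(\pi_k)\le\lambda_k$. Every limit point $\lambda$ of $(\lambda_k)$ belongs to a subsolution $(\lambda,h)$.

*Proof.* See Appendix A. ∎

The next two lemmas are the core of the paper. The first says that the slope of $h$ can be capped without destroying the inequality $K(\cdot,d)\ge0$.

**Lemma 3.** Let $(\lambda,h)$ be a subsolution. Let $0<c\le d<\infty$ with $F(c)>0$, put $s=\ell(c)$, and suppose that $m(x)\ge sF(x)$ for all $x\in[c,d]$. Define
$$H(a)=\sup_{y\ge a}\{h(y)-s(y-a)\}.$$
Then $H$ is finite, concave, nondecreasing and $s$-Lipschitz, and $H-h$ is nonnegative and nonincreasing. Moreover, $H\le R_d$, where
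$$R_x(a)=a\,m(x)+\mathbb E\big[G(X\wedge x)\big]+\mathbb E\big[h(X);X\le x\big]+\bar F(x)H(a+x).$$

*Proof.* See Appendix B. ∎

The second lemma concerns a fresh update whose service is interleaved with that of older ones. By the time the fresh update has received $y$ units, a time $u(y)$ has been spent on older updates or idling since its generation. At that moment the monitor's information is $b(y)$ older than the fresh update.

**Lemma 4 (interleaving inequality).** Let $(\lambda,h)$ be a subsolution and $0<d<\infty$. Let $u,b:(0,\infty]\to[0,\infty)$ be constant on $(d,\infty]$. Suppose that $u$ is nondecreasing, and that $b$ is nonincreasing and takes finitely many values. Put $U=u(X)$, $B=b(X)$, $Z=X\wedge d$ and $I=\mathbf 1\{X>d\}$. Then
$$\Phi:=\mathbb E\Big[UZ+G(Z)+\int_0^Zb(y)\,dy+h(U+Z+BI)-h(U+B)\Big]\ge0.$$

*Proof.* See Appendix C. ∎

For $u\equiv0$ and $b\equiv a$, Lemma 4 is the hypothesis $K(a,d)\ge0$. Its content is that this special case implies all the others.

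## IV. Minimum Achievable Average AoI

Definition 1 refers only to single, uninterrupted attempts. Our main result is that it bounds every discipline.

**Theorem 1.** Let $(\lambda,h)$ be a subsolution, and let $L>0$ be a Lipschitz constant of $h$. For every causal policy and every $T>0$,
$$\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt\ \ge\ \lambda\Big(1-\frac LT\Big).$$

*Proof.* For each $n$ we define a cost $C_n$ by cutting out of the time axis all service given to updates fresher than $n$. Lemma 4 gives $\mathbb E[C_n]\ge\mathbb E[C_{n-1}]$, and $C_n$ is the true relative cost for large $n$. Appendix D contains the full argument. ∎

**Theorem 2.** For every service-time distribution,
$$\Delta^*=\inf_{\pi\text{ age-threshold}}\bar\Delta(\pi)=\lim_{k\to\infty}\lambda_k=\max\{\lambda:(\lambda,h)\text{ is a subsolution}\}.$$

*Proof.* By Theorem 1, every subsolution has $\lambda\le\Delta^*$. By Lemma 2, $\Delta^*\le\bar\Delta(\pi_k)\le\lambda_k$, and every limit point of the bounded sequence $(\lambda_k)$ belongs to a subsolution. Hence every limit point equals $\Delta^*$. ∎

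The state of a general queue lists the age and the attained service of arbitrarily many updates. Theorem 2 reduces it to the single number $\Delta(t)$. Since (1) is affine in $(\lambda,h)$, the last expression is a linear program. Every feasible point of it certifies a lower bound for all disciplines.

**Corollary 1 (pooling).** Consider parallel servers whose speeds sum to $r$. Let updates be scheduled causally and possibly replicated, each copy having an independent service requirement with distribution $F$. Then the average AoI is at least $\Delta^*/r$, which is the infimum for one bufferless server of speed $r$.

*Proof.* Treat each replica as a fresh update generated when the replica is created. This can only lower the AoI. The system is then a processor-sharing policy for one server of speed $r$. Rescale time and apply Theorem 2. ∎

## V. When Are Preemptions Beneficial for the Average AoI?

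In this section $\mathbb E[X^2]<\infty$ and $\mu=\mathbb E[X]$. For $\theta\in(0,\infty]$ with $F(\theta)>0$, let $z_\theta$ be the unique positive root of
$$\mathbb E\big[((X\wedge\theta-z)^+)^2\big]=z^2.$$
It is nondecreasing in $\theta$ and smaller than $\theta$. Let $\pi^\theta$ be the policy that waits until the AoI is at least $z_\theta$ and always uses the threshold $\theta$. Take
$$\lambda=\ell(\theta)+z_\theta,\qquad h(a)=\ell(\theta)\,a-\tfrac12\big((z_\theta-a)^+\big)^2.\tag{5}$$
Then $W(a)=\frac12\big[((a-z_\theta)^+)^2-z_\theta^2\big]$ is constant on $[0,z_\theta]$. Writing (1) as
$$K(a,x)=a\,m(x)+\mathbb E[W(X\wedge x)]+\bar F(x)\big(h(a+x)-h(x)\big)-h(a),\tag{6}$$
where the third term is absent for $x=\infty$, we find that $K(a,\theta)=0$ for $a\ge z_\theta$. Thus all steps of $\pi^\theta$ have zero slack, and Lemma 1 gives $\bar\Delta(\pi^\theta)=\ell(\theta)+z_\theta$ for finite $\theta$.

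The policy $\pi^\infty$ is the optimal non-preemptive policy of [2], [3]. Its average AoI is $\mu+z$, where $z=z_\infty$. We call preemptions *beneficial* if $\Delta^*<\mu+z$. Put $\varphi(y)=\frac12((z-y)^+)^2$.

**Theorem 3.** Let $\mathbb E[X^2]<\infty$. Preemptions are beneficial if and only if there are $a\ge x_{\min}$ and $\theta\in(0,\infty)$ such that
$$a\big(m(\theta)-\mu F(\theta)\big)+\varphi(a)+\bar F(\theta)\big(\varphi(\theta)-\varphi(a+\theta)\big)<\int_\theta^\infty(y-z)^+\bar F(y)\,dy.\tag{7}$$

*Proof.* Use the pair (5) of $\pi^\infty$. By (6), the left side of (7) minus the right side equals $K(a,\theta)$.

Suppose that (7) never holds. Since $\Delta(t)\ge x_{\min}$ for $t\ge x_{\min}$, Lemma 1(b) gives $\bar\Delta(\pi)\ge\mu+z$ for every age-threshold policy. Theorem 2 extends this bound to all causal policies.

Now suppose that $K(a,\theta)<0$ for some $a\ge x_{\min}$. If $m(\theta)<\mu F(\theta)$, then $\ell(\theta)+z_\theta<\mu+z$ and we are done. Otherwise $K(\cdot,\theta)$ is nondecreasing on $[z,\infty)$, so we may take $a\le\max(x_{\min},z)$. By continuity in $a$, we can choose a set $E$ with $\mathbb P(X\in E)>0$ as follows.

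- If $z>x_{\min}$, we may assume that $a\in(x_{\min},z]$. Let $E=(0,a]$.
- If $z\le x_{\min}$, then $a=x_{\min}$. Let $E=[a,a+\varepsilon]$, where $\varepsilon>0$ is so small that $K(\cdot,\theta)\le-\varepsilon$ on $E$.

Modify $\pi^\infty$ as follows. After each non-preemptive attempt whose service time lies in $E$, wait until the AoI is at least $a$, make one attempt with threshold $\theta$, and return to $\pi^\infty$. These extra attempts occur at a positive rate, and their slack is below a negative constant. All other steps have zero slack. Lemma 1(a) completes the proof. ∎

**Corollary 2.** If $\mathbb E[X^2]<\infty$ and $x_{\min}<z/2$, then preemptions are beneficial. This includes every such distribution with $x_{\min}=0$.

*Proof.* Take $a=\theta=z/2$. Since $W$ is constant on $[0,z]$, we get $K(a,\theta)=-\mathbb E[h(a+X)-h(X);X\le\theta]<0$. ∎

***Case Study.*** Let $X$ equal $1$ or $t>1$ with equal probabilities. For the average peak AoI, preemptions are beneficial exactly when $t>2$ [4].

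If $t\le1+\sqrt2$, then $z=(1+t^2)/(2+2t)\le1$. For $a\ge1$, thresholds outside $[1,t)$ have nonnegative slack. For $\theta\in[1,t)$,
$$K(a,\theta)=\frac{a(2\theta+1-t)}4-\frac12\int_\theta^t(y-z)\,dy\ \ge\ K(1,1)=\frac{3+4t-3t^2}{4(1+t)}.$$
If $t>1+\sqrt2$, then $\mu+z>5/2=\bar\Delta(\pi^1)$. Hence preemptions are beneficial for the average AoI exactly when
$$t>\frac{2+\sqrt{13}}{3}\approx1.869.$$

At $t=2$, the best policy of the form $\pi^\theta$ has average AoI $7/3$. Using threshold $1$ at AoI $1$ and threshold $2$ otherwise gives $23/10$. So the dependence on the AoI in Theorem 2 cannot be removed.

## VI. When Is Resumption Beneficial?

One might expect Theorem 2 to hold for every nondecreasing function of AoI. It does not. Define the violation probability and the $p$th moment by
$$V_M(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(\Delta(t)>M)\,dt,\qquad \bar\Delta_p(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)^p\,dt.$$

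**Theorem 4.** Let $n\ge2$ be an integer, and put $M=n+1$, $\delta=2^{-n}$ and $\varepsilon=4^{-n}$. Let $X$ take the values $1$, $1+\delta$ and $n+2$ with probabilities $1-\varepsilon$, $\varepsilon/2$ and $\varepsilon/2$. Then every non-resuming policy has $V_M\ge\varepsilon^n/2$, whereas some preempt-resume policy has $V_M\le4(n+1)2^{-n}\varepsilon^n$. The ratio of these bounds tends to infinity with $n$.

*Proof.* See Appendix E. ∎

In this example, the time before the deadline is best spent on fresh updates. After the deadline, the quickest way to recover is to finish the stored ones.

**Theorem 5.** For every real $p>2$, there is a distribution on three finite values for which some preempt-resume policy has $\bar\Delta_p$ strictly below the infimum over all non-resuming policies.

*Proof.* See Appendix F. ∎

Here the best non-resuming policy raises its threshold at some large AoI $a$. Returning to the last abandoned update then gains an amount of order $a^{p-2}$, while the cost of its staleness is bounded.

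## VII. Related Work

The question studied here, and the idea of characterizing the distributions for which preemptions help, come from [4]. That paper optimizes the peak AoI over policies that discard preempted updates, and passes to general queues by a brief appeal to the definition of AoI. Theorem 1 proves this passage for the average AoI. Theorems 4 and 5 show that its validity depends on the metric.

Arafa, Yates and Poor [5] optimized the waiting rule for a fixed preemption threshold, and the policies $\pi^\theta$ are theirs. Banerjee and Ulukus [6] studied a slotted model with discarding. They proved that the value function is concave in the AoI and that idling is unnecessary, and both facts have counterparts in Lemma 2.

The closest works are those of Li, İnce and Uysal [7], [8]. They derive continuous-time optimality equations for a bufferless server with sampling and preemption costs, assuming a service-time density and a finite second [7] or first [8] moment. Equation (4) is a version of their equations without action costs, and we solve it by the standard vanishing-discount method [9]. We claim no novelty for that equation. The new step is the converse over all disciplines. Reference [8] also optimizes tail measures of AoI within the bufferless class, and Theorem 4 shows that this class can be far from optimal for the violation probability.

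For exponential service and given arrivals, Bedewy, Sun and Shroff [10] proved that preemptive last-generated-first-served is optimal among causal policies in the sense of stochastic order. Preemptive LCFS with general service [11], processor sharing [12], and pooled versus parallel channels [13] have been analysed for prescribed policies.

For the expected time to a *first* success among i.i.d. runs, it is classical that a fixed threshold is optimal and that suspended runs need not be revisited [14], [15]. There, each run can be ranked by a fixed index. For the average AoI, the value of an update changes with time, and the delivery of an older update changes the value of a fresher one. Lemmas 3 and 4 handle these interactions.

## VIII. Conclusion

For i.i.d. service times that are unknown until completion, the minimum achievable average AoI of a single-server system is approached without a buffer and is the value of a linear program. For finite second moments, condition (7) decides whether it is below the non-preemptive optimum. For the violation probability and for moments above the second, storing and resuming updates can be strictly better.

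We have not determined whether resumption can help for moments of order $1<p\le2$ or for general concave functions of AoI. The exact minimum violation probability over all disciplines also remains open.

## Appendix

### A. Proof of Lemma 2

Fix $k$ and $\beta>0$. Let $v(a)$ be the minimum of $\mathbb E\int_0^\infty e^{-\beta t}\Delta(t)\,dt$ from initial AoI $a$, over back-to-back attempts whose thresholds are chosen from $\Theta_k$ as a function of past outcomes. This is a discounted semi-Markov problem with finitely many actions and nonnegative costs. An optimal policy exists, and
$$v(a)=\min_{\theta\in\Theta_k}\mathbb E\Big[\int_0^Ze^{-\beta t}(a+t)\,dt+e^{-\beta Z}v(Z+a\mathbf 1\{X>\theta\})\Big].\tag{8}$$

Let $Y$ be the first delivery time and $Y_\beta=\int_0^Ye^{-\beta t}dt$. The cost of a fixed policy is affine in $a$, with slope $\mathbb E[Y_\beta]$. Hence $v$ is concave and nondecreasing.

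Under a policy that is optimal for $a=0$,
$$v(0)\ge\mathbb E\int_0^Yte^{-\beta t}dt+\mathbb E[e^{-\beta Y}]\,v(0).$$
Since $1-e^{-\beta Y}=\beta Y_\beta$ and $\int_0^Yte^{-\beta t}dt\ge Y_\beta^2/2$, Jensen's inequality gives $\mathbb E[Y_\beta]\le2\beta v(0)$. So $v(a)-v(0)\le2\beta v(0)\,a$, and by concavity $v$ is $2\beta v(0)$-Lipschitz.

Under the fixed threshold $\theta_0$, started at AoI $0$, we have $\mathbb P(\Delta(t)>(j+1)\theta_0)\le\bar F(\theta_0)^j$ for all $j\ge0$. Indeed, the first $j$ attempts begun in a window of length $(j+1)\theta_0$ end within it. Therefore
$$\beta v(0)\le\theta_0\big(1+1/F(\theta_0)\big)$$
for all $k$ and $\beta$.

By the Arzelà–Ascoli theorem, along some sequence $\beta\to0$ we have $\beta v(0)\to\lambda_k$ and $v-v(0)\to h_k$ locally uniformly. Subtracting $v(0)$ in (8) and passing to the limit gives (4). Let $\pi_k$ use the smallest minimizer in (4). Then $\bar\Delta(\pi_k)\le\lambda_k$ by Lemma 1(a).

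The $h_k$ are uniformly Lipschitz and vanish at zero. So any subsequence along which $\lambda_k\to\lambda$ has a further subsequence along which $h_k\to h$ locally uniformly. The limit satisfies $K(a,\theta)\ge0$ for rational $\theta$. By bounded convergence $K$ is right-continuous in $\theta$, so $(\lambda,h)$ is a subsolution. ∎

### B. Proof of Lemma 3

Put $f(a)=h(a)-sa$. Since $m(c)+s\bar F(c)=s$, the inequality $K(a,c)\ge0$ reads
$$f(a)\le C+\bar F(c)f(a+c),\qquad C=\mathbb E[G(X\wedge c)]+\mathbb E[h(X);X\le c]+\bar F(c)\,sc.$$
Here $\bar F(c)<1$ and $f$ grows at most linearly, so iteration shows that $f$ is bounded above. Thus $H$ is finite. Taking the supremum over $a$ gives
$$H(0)\le C+\bar F(c)\big(H(c)-sc\big)=R_c(0).\tag{9}$$

Let $a_s=\inf\{a\ge0:h'(a)\le s\}\in[0,\infty]$. Then $H$ is affine with slope $s$ up to $a_s$, and equals $h$ from $a_s$ on. This gives the stated properties of $H$ and of $\gamma=H-h$.

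For $a\ge a_s$, we have $R_d(a)-H(a)=K(a,d)\ge0$. On $[0,a_s]$ the function $R_d-H$ is concave. If $a_s=\infty$, it is affine with slope $m(d)-sF(d)\ge0$. In either case it suffices to prove that $R_d(0)\ge H(0)$.

Put $w(y)=y-\lambda+H'(y)$. Then
$$\Omega(x):=R_x(0)-H(0)=\int_0^xw\,dm-\int_{(0,x]}\gamma\,dF,$$
and $\Omega(c)\ge0$ by (9). We claim that $w(y)\ge\gamma(y)/s$ for all $y\ge c$.

- If $y\ge a_s$, then $\gamma(y)=0$, and $w(y)=W'(y)\ge0$ by (2).
- If $c\le y<a_s$, then $w$ is increasing and $\gamma$ is nonincreasing on $[0,y]$. Hence $0\le\Omega(c)\le w(y)m(c)-\gamma(y)F(c)$, which is the claim.

It follows that
$$\Omega(d)-\Omega(c)\ge\int_{(c,d]}\gamma\;d\Big(\frac ms-F\Big).$$
Each nonempty set $\{y\in(c,d]:\gamma(y)>r\}$ is an interval $(c,x)$ or $(c,x]$. Since $m(c)/s=F(c)$, its signed measure is at least $m(x)/s-F(x)\ge0$. Integrating over $r>0$ shows that the right side is nonnegative. Hence $\Omega(d)\ge0$. ∎

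### C. Proof of Lemma 4

Let $u_\infty$ and $b_\infty$ be the values of $u$ and $b$ on $(d,\infty]$, and put $a_\infty=u_\infty+b_\infty$. If $F(d)=0$, then $\Phi\ge W(a_\infty+d)-W(a_\infty)\ge0$. So assume that $F(d)>0$.

Choose $x_0\in(0,d]$ such that $b$ is constant on $(0,x_0]$. The function $F/m$ is upper semicontinuous, so it attains its maximum on $[x_0,d]$ at some $c$. With $s=\ell(c)$,
$$m(x)\ge sF(x)\qquad(x_0\le x\le d).\tag{10}$$
Let $H$ and $R_d$ be as in Lemma 3.

**Step 1: replacing $h$ by $H$.** On $\{X\le d\}$,
$$h(U+X)-h(U+B)\ge h(X)-H(U+B).$$
On $\{X>d\}$, since $H-h$ is nonincreasing,
$$h(a_\infty+d)-h(a_\infty)\ge H(a_\infty+d)-H(a_\infty).$$
Therefore
$$\Phi\ge\mathbb E[UZ]+\int_0^db\,dm+R_d(a_\infty)-a_\infty m(d)-\mathbb E[H(U+B)].\tag{11}$$

**Step 2: linearizing.** Put $\nu=H'(a_\infty+d)\ge0$, $Y=Z+\nu I$ and $\kappa=\mathbb E[Y]=m(d)+\nu\bar F(d)$. The concave function $R_d$ has supergradient $\kappa$ at $a_\infty$. By Lemma 3,
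$$H(a)\le R_d(a_\infty)+\kappa(a-a_\infty)\qquad(a\ge0).$$
We may apply this at $a=U+B$. We may also apply it at $a=U$ and use $H(U+B)\le H(U)+sB$. With $\kappa'=\min(\kappa,s)$, the better of the two bounds is
$$H(U+B)\le R_d(a_\infty)+\kappa(U-a_\infty)+\kappa'B.$$
Substituting in (11), and using $(\kappa-m(d))a_\infty=\nu\bar F(d)(u_\infty+b_\infty)$, we obtain
$$\Phi\ge\Big(\mathbb E[UY]-\mathbb E[U]\,\mathbb E[Y]\Big)+\Big(\int_0^db\,dm+\nu\bar F(d)\,b_\infty-\kappa'\,\mathbb E[B]\Big).$$

**Step 3: signs.** Both $U$ and $Y$ are nondecreasing functions of $X$. So the first bracket is nonnegative by Chebyshev's association inequality.

The second bracket is linear in $b$. Moreover, $b$ is a nonnegative combination of the constant $1$ and indicators of intervals $(0,x)$ or $(0,x]$ with $x\in[x_0,d]$. For the constant, the bracket equals $\kappa-\kappa'\ge0$. For an indicator, it is at least $m(x)-sF(x)\ge0$ by (10). ∎

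### D. Proof of Theorem 1

**Step 1: deleting fresher updates.** Fix $T$. For $n\ge0$ define
$$\tau_n=T\wedge\inf_{j>n}D_j,\qquad \chi_n(t)=t-\sum_{j>n}\sigma_j(t),\qquad M_n(t)=\max\{S_j:0\le j\le n,\ D_j\le t\}.$$
The clock $\chi_n$ omits the service of updates $n+1,n+2,\dots$. It is continuous and nondecreasing, and $\chi_n(t)=t$ for $t\le S_{n+1}$. Hence $\Delta_n=\chi_n-M_n$ takes values in $[0,T]$ on $[0,T]$. Put
$$C_n=\int_0^{\tau_n}(\Delta_n-\lambda)\,d\chi_n+h(\Delta_n(\tau_n)).$$

The $C_n$ are uniformly bounded. By (2), $C_0=W(\chi_0(\tau_0))\ge h(0)$. Once $n$ exceeds the number of updates generated by time $T$,
$$C_n=\int_0^T(\Delta-\lambda)\,dt+h(\Delta(T)).$$

**Step 2: $\mathbb E[C_n]\ge\mathbb E[C_{n-1}]$.** Fix $n\ge1$, and condition on $\xi$ and on all $X_j$ with $j\ne n$. Call the run with $X_n=\infty$ the *reference run*. By causality, for every value of $X_n$ the actual run agrees with the reference run until $D_n$. Let $\bar\tau$ and $d$ be the values of $\tau_n$ and $\sigma_n(\tau_n)$ in the reference run.

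If $d=0$, then $C_n=C_{n-1}$ for every value of $X_n$. So let $d>0$. For $t\in[S_n,\bar\tau]$ define, in the reference run,
$$\bar x(t)=\sigma_n(t),\qquad \bar u(t)=\chi_{n-1}(t)-S_n,\qquad \bar b(t)=S_n-M_{n-1}(t).$$
The functions $\bar x$ and $\bar u$ are continuous and nondecreasing, and they start at zero. The function $\bar b$ is nonnegative and nonincreasing, and it takes finitely many values.

Let $t(y)$ be the first time at which $\bar x=y$ if $y\le d$, and let $t(y)=\bar\tau$ if $y>d$. Then $u(y)=\bar u(t(y))$ and $b(y)=\bar b(t(y))$ satisfy the hypotheses of Lemma 4. We use its notation with $X=X_n$.

In the actual run, $\tau_{n-1}=t(X_n)$. Before $S_n$, the integrals in $C_n$ and $C_{n-1}$ coincide. On $[S_n,\tau_{n-1})$,
$$\Delta_{n-1}=\bar u+\bar b,\qquad \Delta_n=\bar u+\bar b+\bar x,\qquad d\chi_{n-1}=d\bar u,\qquad d\chi_n=d\bar u+d\bar x.$$
So the two integrals up to $\tau_{n-1}$ differ by
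$$\int\bar x\,d\bar u+\int(\bar u+\bar b+\bar x-\lambda)\,d\bar x=UZ+G(Z)+\int_0^Zb(y)\,dy.$$

The terminal term of $C_{n-1}$ is $h(U+B)$. For the remainder of $C_n$ there are two cases.

- If $X_n>d$, then $\tau_n=\tau_{n-1}$, and the remainder is $h(U+Z+B)$.
- If $X_n\le d$, then update $n$ is delivered at $\tau_{n-1}$. From then on $\Delta_n=\chi_n-S_n$, which starts at $U+Z$. The remainder equals $W(\Delta_n(\tau_n))-G(U+Z)$, and this is at least $h(U+Z)$ by (2).

Thus $C_n-C_{n-1}$ is at least the random variable whose mean is $\Phi$. Since $X_n$ is independent of the conditioning variables, Lemma 4 gives $\mathbb E[C_n-C_{n-1}]\ge0$.

**Step 3: conclusion.** By bounded convergence,
$$\mathbb E\int_0^T(\Delta-\lambda)\,dt+\mathbb E[h(\Delta(T))]\ge h(0).$$
With $A(T)=\mathbb E\int_0^T\Delta\,dt$, this gives $A(T)+LA'(T)\ge\lambda T$ for almost every $T$. The theorem follows from (3). ∎

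### E. Proof of Theorem 4

**Lower bound.** Consider a non-resuming policy. Call a service interval *long* if it lasts at least one time unit. Let $t_1<t_2<\cdots$ be the starting times of the long intervals, so that $t_i-t_{i-1}\ge1$. Since $X\ge1$, the plan in force at the start of an interval determines whether it is long. Hence, given $\xi$ and the history at $t_i$, the requirements of the updates served in the $i$th and later long intervals are i.i.d. with distribution $F$.

Call $w$ *bad* if $\Delta(w+M)>M$. For $w\in(t_{i-1},t_i)$, only these updates can prevent $w$ from being bad. Consider the continuation from $t_i$ in which all of them have requirement $n+2$. Suppose that in this continuation, by time $w+M$, exactly $k$ of them have received at least $1$ unit and $e\le k$ have received at least $1+\delta$. Then $w$ is bad with conditional probability at least $\varepsilon^k2^{-e}$. Since $w<t_i$, we have $k\le n$.

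In the same continuation, let $t_i+n+r$ be the time at which the $n$th of these updates reaches one unit of service, where $r\in[0,\infty]$.

- If $r<\delta$, none of the first $n-1$ updates receives $1+\delta$ units. So $e\le1$, and every $w\in(t_{i-1},t_i)$ is bad with probability at least $\varepsilon^n/2$.
- If $r\ge\delta$, every $w<t_i-1+\delta$ has $k\le n-1$ and is bad with probability at least $(\varepsilon/2)^{n-1}$. These $w$ form at least a fraction $\delta$ of $(t_{i-1},t_i)$, and $\delta(\varepsilon/2)^{n-1}=2\varepsilon^n$.

In both cases, the conditional expected measure of bad points in $(t_{i-1},t_i)$ is at least $(t_i-t_{i-1})\varepsilon^n/2$. Sum this over the $i\ge2$ with $t_i\le T$.

At most two pieces of $[0,T]$ remain. In them, a point more than one unit before the next long interval has $k\le n-1$, and a point followed by no long interval is surely bad. So the expected measure of bad points in $[0,T]$ is at least $(T-2)\varepsilon^n/2$, which gives $V_M\ge\varepsilon^n/2$.

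**Upper bound.** The policy works in rounds. In the first phase of a round it serves fresh updates for one unit each, until one is delivered or $n$ have failed. In the latter case, which has probability $\varepsilon^n$, the round is *exceptional*. The policy then gives $\delta$ further units to each of the $n$ updates, freshest first, and stops at the first delivery. All remaining updates are discarded at the end of the round. Rounds are i.i.d., and their lengths lie in $[1,M]$.

A round that follows a non-exceptional round starts at AoI $1$. Its AoI can exceed $M$ only in its second phase, so its expected violation time is at most $\varepsilon^nn\delta$.

An exceptional round ends at an AoI of at most $n$, unless its first $n-1$ resumptions fail. That event has conditional probability $2^{1-n}$. A round that starts at an AoI of at most $n$ has no violation if its first update is delivered after one unit. So a round that follows an exceptional round has expected violation time at most $M(2^{1-n}+\varepsilon)$.

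At most $T+1$ rounds begin by time $T$. Hence
$$V_M\le\varepsilon^n\big(n\delta+M(2^{1-n}+\varepsilon)\big)\le4M2^{-n}\varepsilon^n.\qquad∎$$

### F. Proof of Theorem 5

Let $q=1/4+\eta$, and let $X$ take the values $2$, $3$ and $N$ with probabilities $1/2$, $q/2$ and $(1-q)/2$. We will choose $N$ large and $\eta>0$ small.

**Step 1: the non-resuming optimum.** We may assume that each update is generated when its service starts, since this only lowers the AoI. Service beyond the last atom reached is equivalent to waiting. So a non-resuming plan is a sequence of waits and attempts with thresholds in $\{2,3,N\}$. A plan that fails to deliver with positive probability has infinite cost. Call a plan *short* if it has infinitely many attempts, all with threshold $2$ or $3$.

Let $Y$ be the time to the next delivery. For parameters $\lambda$ and $v$, define
$$f(a)=\inf_{\text{short plans}}\mathbb E\Big[\int_0^Y\big((a+t)^p-\lambda\big)dt+v\,\mathbf 1\{\text{the delivery leaves AoI }3\}\Big].$$
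This is finite and concave, hence continuous, in $(\lambda,v)$. The indicator has mean at most $1/2$, so $f(a)$ is nondecreasing and $\frac12$-Lipschitz in $v$. Thus $v\mapsto f(3)-f(2)$ is a contraction. Its fixed point $v(\lambda)$ is nonnegative and continuous in $\lambda$.

Let $\omega_2$ be the plan that never waits and always uses threshold $2$. Under it $\mathbb E[Y]=4$. Put $P(a)=\mathbb E\int_0^Y(a+t)^pdt$ under $\omega_2$. This function does not depend on $\eta$ or $N$, and it is $O(1+a^p)$.

With $v=v(\lambda)$, we have $f(2)>0$ at $\lambda=0$ and $f(2)\le0$ at $\lambda=P(2)/4$. So we can fix $\lambda$ and $v$ such that
$$f(2)=0,\qquad f(3)=v,\qquad 0<\lambda\le P(2)/4,\qquad 0\le v\le P(3).$$

Choose $N$ so large that $\int_0^{N-3}\big((a+t)^p-P(2)/4\big)dt\ge P(a)$ for all $a\ge0$. Since $f(N)\ge0$, an attempt with threshold $N$ is then no better than cutting it at $3$ and following $\omega_2$. Consequently every non-resuming plan started at AoI $a$ satisfies
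$$\mathbb E\Big[\int_0^Y\big((a+t)^p-\lambda\big)dt+f(\text{AoI after the delivery})\Big]\ge f(a).\tag{12}$$

Given a non-resuming policy, switch it to $\omega_2$ at time $T$ and stop at the next delivery. Sum (12) over the at most $T/2+1$ periods between deliveries. With $A(T)=\mathbb E\int_0^T\Delta^pdt$, we get
$$A(T)-\lambda T+\mathbb E[P(\Delta(T))]\ge f(0).$$
By (3), $\bar\Delta_p\ge\lambda$ for every non-resuming policy.

Deleting any waiting that occurs at an AoI above $\lambda^{1/p}$ strictly improves a short plan. Short plans with total waiting at most $\lambda^{1/p}$ form a compact set in the product topology, and the cost is continuous on it by dominated convergence. So $f(2)$ and $f(3)$ are attained. Let $\omega^*$ attain $f(2)$. It does not wait above AoI $\lambda^{1/p}$.

**Step 2: the value of one more unit of service.** Let $Y$ be the delivery time of a short plan without waits. Let $Y^+$ equal $1$ with probability $q$, and $1+Y$ otherwise. This is the delivery time if we first give one more unit to an update that has already received two. Put
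$$\Gamma(a,Y)=\mathbb E\int_0^{Y^+}\big((a+t)^p-\lambda\big)dt-\mathbb E\int_0^{Y}\big((a+t)^p-\lambda\big)dt.$$
The variable $Y$ is at most three times a geometric variable with parameter $1/2$. With $p'=\min(p,3)>2$, Taylor's theorem therefore gives, uniformly over these plans and over small $\eta$,
$$a^{-p}\,\Gamma(a,Y)=-\mu_1+\frac{p\,\mu_2}{2a}+\frac{\mu_3}{a^2}+O(a^{-p'}).\tag{13}$$
Here $\mu_1=q\,\mathbb E[Y]-1$ and $\mu_2=\mathbb E[(Y^+)^2]-\mathbb E[Y^2]$, while $\mu_3$ is bounded and independent of $a$.

The mean $\mathbb E[Y]$ is a weighted average of $\ell(2)=4$ and $\ell(3)=5/(1+q)$. Hence $2\eta\le\mu_1\le4\eta$.

At $\eta=0$ every such plan has mean $4$. Prepending an attempt with threshold $2$ or $3$ then maps the second moment $x$ to $12+x/2$ or $15.5+3x/8$, respectively. These increasing contractions have fixed points $24$ and $24.8$. So $\mathbb E[Y^2]\in[24,24.8]$ and $\mu_2=7-\mathbb E[Y^2]/4\ge0.8$. By the geometric bound, the moments are continuous in $\eta$ uniformly over plans. Thus $\mu_2\ge1/2$ for small $\eta$.

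**Step 3: $\omega^*$ changes its threshold at a large AoI.** Let $\theta_j$ be the $j$th threshold of $\omega^*$. Let $a_j$ be the AoI when attempt $j$ has received two units without success, and let $Y_j$ be the delivery time of the plan that follows attempt $j$.

For $a_j\ge\lambda^{1/p}$, using threshold $3$ instead of $2$ in attempt $j$ changes the conditional cost by $\Gamma(a_j,Y_j)$ plus a number in $[0,v]$. Every attempt is reached with positive probability, so optimality gives
$$\theta_j=3\ \Rightarrow\ \Gamma(a_j,Y_j)\le0,\qquad \theta_j=2\ \Rightarrow\ \Gamma(a_j,Y_j)\ge-v.$$

By (13), there is a constant $A_0$, independent of $\eta$, such that $\Gamma(a,Y)>0$ whenever $A_0\le a<1/(16\eta)$. For fixed $\eta$, we also have $\Gamma(a,Y)\to-\infty$ as $a\to\infty$, uniformly in $Y$. Beyond the waiting region, $a_{j+1}-a_j\le3$. So for small $\eta$ there is a last index $j$ with $\theta_j=2$, and $a_j\ge1/(16\eta)-3$.

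**Step 4: resuming update $j$.** Put $a=a_{j+1}=a_j+2$ and $Y=Y_{j+1}$. Since $\theta_{j+1}=3$, we have $\Gamma(a,Y)\le0$. By (13), for small $\eta$,
$$\frac{\Gamma(a+1,Y)}{(a+1)^p}-\frac{\Gamma(a,Y)}{a^p}=-\frac{p\,\mu_2}{2a(a+1)}+O(a^{-p'})\le-\frac1{4a^2}.$$
Thus $\Gamma(a+1,Y)\le-a^{p-2}/4$.

Modify $\omega^*$ by storing update $j$. If attempt $j+1$ fails, which happens at AoI $a+1$, resume update $j$ for one unit. If it is delivered, the AoI becomes $6$, and we follow $\omega_2$ until the next delivery. Otherwise we continue with the remaining attempts of $\omega^*$. Given that the resumption takes place, the cost changes by at most
$$\Gamma(a+1,Y)+P(6)\le-\frac{a^{p-2}}4+P(6).$$
This is negative for small $\eta$, because $p>2$.

Use the modified plan after every delivery that leaves AoI $2$, and a plan attaining $f(3)$ after every delivery that leaves AoI $3$. Start with $\omega_2$ at time zero. Deliveries that leave AoI $2$ are regeneration points, and the cycles have finite mean length. Since $f(3)=v$, the expected integral of $\Delta^p-\lambda$ from AoI $3$ to the next regeneration equals $v$. The expected integral over a cycle is therefore the cost of the modified plan, which is below $f(2)=0$. The renewal-reward theorem gives $\bar\Delta_p<\lambda$. ∎
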